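# Wake-Ups Versus Finish Time in Transmitter-Receiver Energy Harvesting with Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter sends separate messages to $n$ energy harvesting receivers by time sharing. Batteries are unlimited, and a receiver spends energy at a fixed rate while it is on. A single receiver can attain the minimum finish time $T^*$ by waking up once. We ask how many wake-ups are needed when there are many receivers. If the channels are Gaussian and the receivers are charged only at time zero, $2n-1$ wake-ups in total attain $T^*$, and fewer may not. For arbitrary arrivals and concave rate functions, an offline policy with two wake-ups per receiver finishes by $(1+1/e)T^*$, and no smaller constant holds for all $n$. With $\kappa n$ wake-ups in total, $\kappa\ge1$, the worst-case ratio to $T^*$ is $1+1/H(\kappa-1)+O(n^{-1/2})$, where $H$ is the renewal function of the uniform distribution. A centrally controlled online policy with one wake-up per receiver is $2$-competitive.

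**Index Terms.** Energy harvesting, wake-ups, limited preemption, offline algorithm, online algorithm.

## I. Introduction

A radio that lives on harvested energy must decide when to spend it. For a harvesting transmitter, the fastest way to deliver a given number of bits is known on a single link [3] and on broadcast channels [4], [5]. In these works the receivers can listen at all times. Nagda, Satpathi and Vaze [1] added a harvesting receiver that pays for every moment it is on. The journal version [2] solves the offline problem with many receiver arrivals and shows that $2$ is the optimal online competitive ratio.

The offline solution in [1] rests on its Lemma 2: pauses can be moved to the start of a policy, so the receiver needs to be switched on only once. This matters in practice, because a radio has to power up and synchronize each time it wakes.

In this paper, we ask what remains of that lemma when several receivers share the transmitter. *How often must they wake up, and how much time is lost if they wake up less often?*

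The argument of [1] no longer applies, since a pause for one receiver is service for another. Suppose each of $n$ receivers harvests enough to listen a fraction $1/n$ of the time. The channel can then be kept busy from the start only by rotating rapidly among them, while a receiver that wakes once must wait for nearly all its energy. Batching the service in $k$ equal periods gives $k$ wake-ups per receiver at a factor $1+1/k$ in finish time. We show that this is not optimal for any $k\ge2$.

In prior work, Zhou et al. [6] aim to reduce the number of switches among several harvesting transmitters. The cost of limiting preemptions has been studied for parallel machines [7]. Our rescheduling step resembles a reordering buffer [8], where the usual objective is the total number of colour changes for a given buffer. We are not aware of earlier worst-case bounds for the wake-ups of several harvesting receivers.

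The contributions of this paper, all for time sharing with unlimited batteries, are:

- For Gaussian channels with arbitrary gains and receivers charged only at time zero, as in the offline model of [1], some optimal policy has at most $2n-1$ wake-ups. This is tight for every $n$ (Theorem 1).
- For arbitrary arrivals and every $n$, two wake-ups per receiver lose a factor of at most $1+1/e$ offline (Theorem 2). The constant is optimal as $n\to\infty$ (Theorem 3).
- For every total number of wake-ups, we determine the worst-case offline factor to within $3/\sqrt n$ (Theorems 3 and 4). The same formula governs a cap of $k$ wake-ups on each receiver when all receivers have small shares of the air time. Without that assumption, our bounds for $k\ge3$ do not meet.
- With a central controller, as in [1], the online ratio $2$ is achieved with one wake-up per receiver (Theorem 5).

## II. System Model

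Let $\mathcal E(t)$ be the energy harvested by the transmitter in $[0,t]$. Let $\Gamma_i(t)$ be the *on* time harvested by receiver $i$ in $[0,t]$, that is, its harvested energy divided by its fixed power consumption. Every bounded interval contains finitely many arrivals, and batteries are unlimited.

Receiver $i$ needs $B_i>0$ bits. The transmitter serves at most one receiver at a time, and that receiver must be on. At power $p$, receiver $i$ gets rate $g_i(p)$. We assume that $g_i$ is continuous, concave and strictly increasing, that $g_i(0)=0$, and that $g_i(p)/p$ decreases strictly to $0$. The Gaussian case is $g_i(p)=\ln(1+h_ip)$ with $h_i>0$.

A *policy* specifies the power, the served receiver and the ON-OFF states, each with finitely many changes. Write $U(t)$ for the transmit energy used and $O_i(t)$ for the *on* time of receiver $i$ up to time $t$. A policy is feasible with finish time $T$ if every receiver $i$ has at least $B_i$ bits by time $T$ and
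$$U(t)\le\mathcal E(t),\qquad O_i(t)\le\Gamma_i(t)\qquad\text{for all } i,t. \tag{1}$$
The time for which a receiver is served is its *air time*. A *wake-up* is a maximal interval in which a receiver is on. Wake-ups are counted but cost no extra energy.

We consider feasible instances, and denote the minimum finish time by $T^*$. Between consecutive arrivals, Jensen's inequality lets us give each receiver one interval of constant power. Feasibility of a given $T$ is therefore a finite convex program, and $T^*$ is attained by compactness.

Let $T^{\rm each}_k$ be the infimum of the finish time with at most $k$ wake-ups per receiver. Let $T^{\rm tot}_W$ be the infimum with at most $W\ge n$ wake-ups in total. Clearly $T^*\le T^{\rm tot}_{kn}\le T^{\rm each}_k$.

## III. Optimal Offline Policy with Pre-Charged Receivers

In this section the channels are Gaussian and $\Gamma_i(t)=\Gamma_i$ for all $t\ge0$. The transmitter's arrivals are arbitrary.

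**Lemma 1.** *There are an optimal policy with non-decreasing power and a partition of the receivers into $c$ classes, for some $c$, with the following properties. Receivers in a class have the same gain. The service consists of at most $2c-1$ intervals, each devoted to one class.*

*Proof.* Divide the time from the first transmitter arrival to $T^*$ into epochs at the transmitter's arrivals. Epoch $j$ has length $L_j>0$, and $E_j>0$ energy has arrived by its start. Give receiver $i$ duration $d_{ij}\ge0$ and energy $u_{ij}\ge0$ in epoch $j$. Maximize $\beta\in\mathbb R$ subject to
$$\sum_j d_{ij}\,g_i\!\left(\frac{u_{ij}}{d_{ij}}\right)\ge\beta B_i,\qquad \sum_jd_{ij}\le\Gamma_i,$$
$$\sum_i d_{ij}\le L_j,\qquad \sum_{l\le j}\sum_iu_{il}\le E_j .$$
A term with $d_{ij}=0$ is read as $0$. The maximum is attained and is at least $1$.

The program is convex, and $d=u=0$, $\beta=-1$ satisfies these constraints strictly. Hence there are non-negative multipliers $\mu_i,\nu_i,\xi_j,\eta_j$ for the four families, in the order written. Put
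$$\lambda_j=\sum_{l\ge j}\eta_l,\qquad G_i(p)=\mu_ig_i(p)-\nu_i .$$
An optimal solution maximizes the Lagrangian, which is homogeneous in each pair $(d_{ij},u_{ij})$. Thus $\sum_i\mu_iB_i=1$ and
$$G_i(p)\le\lambda_jp+\xi_j\qquad\text{for all } i,j \text{ and } p\ge0, \tag{2}$$
with equality when $d_{ij}>0$ and $p=u_{ij}/d_{ij}$.

Turn this solution into a policy, leaving the time of pairs with $u_{ij}=0$ idle. Some $\mu_i$ is positive and $g_i$ is unbounded, so (2) gives $\lambda_j>0$ for all $j$. Every receiver is served at some positive power, where tangency in (2) gives $\mu_ig_i'(p)=\lambda_j$. Thus every $\mu_i$ is positive. Also by (2):

$(\ast)$ If $a$ is served at power $p$, then $G_a(p)\ge G_b(p)$ for all $b$, and equality implies $G_a'(p)=G_b'(p)$.

Put receivers with the same $(h_i,\mu_i,\nu_i)$ in one class. Rearrange the policy with idle time first and service in increasing order of power, keeping each class contiguous within a power level. This does not increase $U(t)$ for any $t$. The receivers' constraints involve only totals, so the policy remains feasible and optimal.

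For distinct classes $a,b$, let $D=G_a-G_b$. Then $D'(p)$ has the sign of the affine function
$$N(p)=\mu_a(p+1/h_b)-\mu_b(p+1/h_a).$$
If $N\equiv0$, then $\mu_a=\mu_b$ and $h_a=h_b$. In that case $D$ is a non-zero constant, contradicting $(\ast)$. So $N\not\equiv0$.

Suppose the classes appear in the order $a,b,a,b$, not necessarily consecutively. There are two cases.

- Both are served at a common power $p$. Then $D(p)=D'(p)=0$, so $D$ has one strict sign away from $p$. By $(\ast)$, one of the two classes is served only at power $p$. It therefore occupies a single interval, a contradiction.
- They share no power. Then $D$ is $\ge0,\le0,\ge0,\le0$ at four increasing powers. By the mean value theorem, $N$ is $\le0,\ge0,\le0$ at three increasing points. This forces $N\equiv0$, again a contradiction.

A sequence on $c$ symbols with no equal neighbours and no subsequence $a,b,a,b$ has length at most $2c-1$ [9]. ∎

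The next lemma divides a class among its members. It is a continuous form of the construction used for preemptive scheduling on uniform machines [10].

**Lemma 2.** *Let $R$ be a non-decreasing step function on $[0,L]$. Suppose $[0,L]$ is partitioned into $r$ sets, where set $i$ has length $d_i$ and $R$ has integral $b_i$ over it. Then there is a partition with the same $d_i,b_i$ in which ownership changes at most $2(r-1)$ times.*

*Proof.* Let $F(y)=\int_{L-y}^LR$. For every set $S$ of indices,
$$\sum_{i\in S}b_i\le F\Big(\sum_{i\in S}d_i\Big). \tag{3}$$
For the full index set, $\sum_i d_i=L$ and equality holds. We show by induction on $r$ that these conditions suffice. The case $r=1$ is immediate.

Applying (3) to $\{r\}$ and to its complement gives
$$\int_0^{d_r}R\le b_r\le\int_{L-d_r}^LR .$$
By continuity, some window $[z,z+d_r]$ has integral $b_r$. Assign it to $r$, delete it and close the gap.

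The new function $F$ equals $F(y)$ for $y\le L-z-d_r$, and equals $F(y+d_r)-b_r$ for larger $y$. Hence (3) for $S$ and for $S\cup\{r\}$ implies the new condition for $S$. Each deleted window adds at most two changes of ownership. ∎

**Theorem 1.** *With Gaussian channels and receivers charged only at time $0$, some optimal policy has at most $2n-1$ wake-ups. For every $n$, there is such an instance in which every optimal policy has at least $2n-1$.*

*Proof.* Take the policy of Lemma 1. Concatenate the intervals of each class and apply Lemma 2 to the rate on them. This preserves the power profile and each receiver's bits and air time. Keeping receivers on only while they are served gives at most $(2c-1)+2(n-c)=2n-1$ wake-ups.

For tightness, let all receivers have the same Gaussian rate function $g$. The transmitter harvests $p_1>0$ at time $0$ and $p_2>p_1$ at time $1$. Set $\Gamma_i=2/n$ and $B_i=(g(p_1)+g(p_2))/n$.

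By strict concavity, delivering $g(p_1)+g(p_2)$ bits by time $2$ requires uninterrupted service at power $p_1$ on $[0,1]$ and $p_2$ on $[1,2]$. Each receiver then has air time exactly $2/n$, is never on unserved, and gets exactly $B_i$ bits. So it is served for time $1/n$ on each side of time $1$. Such a policy is feasible, hence $T^*=2$. At most one receiver is on across time $1$, and each of the others wakes at least twice. ∎

## IV. Offline Algorithm with Harvesting Receivers

We now allow arbitrary arrivals and all the rate functions of Section II. Let $x_i(t)$ be the air time of receiver $i$ up to time $t$ in a feasible policy.

**Lemma 3.** *Consider another assignment of the channel, with air times $y_i(t)\le x_i(t)$ for all $i,t$ and with the same totals. Powers can be chosen to make it feasible, with each receiver on only while it is served.*

*Proof.* Let $P_i(z)$ be the original power used for receiver $i$ after it has had $z$ units of air time. Use power $P_i(y_i(t))$ whenever $i$ is served. Each receiver gets the same number of bits as before. The energy used by time $t$ is
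$$\sum_i\int_0^{y_i(t)}P_i\le\sum_i\int_0^{x_i(t)}P_i\le\mathcal E(t).$$
Finally, $y_i(t)\le x_i(t)\le\Gamma_i(t)$. ∎

Lemma 3 says that service can always be postponed. As in [1, Lemma 2], we use it to move all idle time of an optimal policy to the start. We then rescale the busy interval, whose length is at most $T^*$, to $[0,1]$. The functions $x_i$ are now non-decreasing, with
$$x_i(0)=0,\qquad\sum_ix_i(t)=t\qquad(0\le t\le1). \tag{4}$$
In particular, each is $1$-Lipschitz. An assignment as in Lemma 3 that ends by the rescaled time $1+\delta$ is said to have *delay* $\delta$. Its actual finish time is at most $(1+\delta)T^*$.

### A. RANK_BACK

The algorithm takes an integer $0\le j\le n$ and builds its first round backwards in time.

*Step 1:* Draw a uniformly random order $\pi$ of the receivers. Set $t_0=1$ and
$$t_l=t_{l-1}-x_{\pi(l)}(t_{l-1}),\qquad l=1,\dots,n. \tag{5}$$

*Step 2:* For $l=1,\dots,j$, serve $\pi(l)$ during $[t_l,t_{l-1})$.

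*Step 3:* Starting at time $1$, give each receiver its remaining air time in one interval.

To check Lemma 3, let $i=\pi(l)$ with $l\le j$. During its first interval,
$$y_i(t)=x_i(t_{l-1})-(t_{l-1}-t)\le x_i(t)$$
by the Lipschitz property. Afterwards $y_i$ is constant until Step 3, when all of $x_i(1)$ is available. Step 2 supplies air time $1-t_j$, so the delay is $t_j$.

### B. Finish time

The proof below adapts the analysis of RANKING for online matching [11], [12]. It compares the process with the one in which a single receiver is removed.

**Lemma 4.** *For any non-decreasing functions satisfying (4), $\mathbb E\,t_j\le e^{-j/n}$.*

*Proof.* Put $f_i(t)=t-x_i(t)=\sum_{l\ne i}x_l(t)$. Each $f_i$ is non-decreasing and satisfies $0\le f_i(t)\le t$.

Generate $\pi$ by sorting independent uniform labels $\sigma_i\in[0,1]$. Let $\tau(s)$ be obtained from $1$ by applying the maps $f_i$ with $\sigma_i\le s$, in increasing order of label. Define $\tau_{-i}(s)$ in the same way with $i$ omitted. Inserting $f_i$ into a composition of non-decreasing maps cannot increase the result. Hence
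$$\tau(s)\le\tau_{-i}(s). \tag{6}$$

When $f_i$ is applied, its argument is $\tau_{-i}(\sigma_i)$. So, almost surely,
$$\tau(s)=1-\sum_i\mathbf 1\{\sigma_i\le s\}\,x_i(\tau_{-i}(\sigma_i)).$$
The process $\tau_{-i}$ is independent of $\sigma_i$. Therefore $\phi(s)=\mathbb E\,\tau(s)$ satisfies
$$\phi(s)=1-\int_0^s\sum_i\mathbb E\,x_i(\tau_{-i}(v))\,dv .$$
By (6) and (4), the integrand is at least $\mathbb E\sum_ix_i(\tau(v))=\phi(v)$. Thus $\phi'\le-\phi$ almost everywhere, and $\phi(s)\le e^{-s}$.

It remains to pass to a fixed number of steps. The sequence $a_l=\mathbb E\,t_l$ is convex, because
$$a_l-a_{l+1}=\mathbb E\,x_{\pi(l+1)}(t_l)\le\mathbb E\,x_{\pi(l+1)}(t_{l-1})=a_{l-1}-a_l .$$
The last equality holds since $\pi(l)$ and $\pi(l+1)$ have the same law given the earlier entries. The number $J$ of labels at most $j/n$ has mean $j$ and is independent of $\pi$. Jensen's inequality gives
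$$a_j\le\mathbb E\,a_J=\phi(j/n)\le e^{-j/n}.\qquad∎$$

**Theorem 2.** *The following hold for every instance.*

*(a) For each $0\le j\le n$, some policy wakes $j$ receivers at most twice and the others once, and finishes by $(1+e^{-j/n})T^*$. In particular,*
$$T_2^{\rm each}\le(1+1/e)\,T^* .$$

*(b) For every integer $k\ge1$,*
$$T^{\rm each}_k\le\left(1+\frac1{1+(e-1)(k-1)}\right)T^* .$$

*Proof.* For (a), run RANK_BACK with an order for which $t_j\le e^{-j/n}$. Lemma 4 shows that one exists.

For (b), let $\delta=1/(1+(e-1)(k-1))$. Stay idle until time $\delta$, and divide $[\delta,1]$ into $k-1$ rounds of length $(e-1)\delta$. We show that the channel can be kept busy in each round with at most one interval per receiver.

Suppose this has been done up to the start $a$ of a round. The backlogs $q_i=x_i(a)-y_i(a)\ge0$ then sum to $\delta$. Define
$$z_i(v)=\begin{cases}q_iv/\delta,&0\le v\le\delta,\\ q_i+x_i(a+v-\delta)-x_i(a),&\delta\le v\le e\delta.\end{cases}$$
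These functions are non-decreasing and sum to $v$. Apply Steps 1 and 2 to them on $[0,e\delta]$ with $j=n$. By Lemma 4, after rescaling, some order gives intervals that cover $[\delta,e\delta]$ and air times bounded by $z_i$.

Discard all service before $\delta$, and translate $\delta$ to $a$. Throughout the round,
$$y_i(t)\le y_i(a)+z_i(t-a+\delta)=x_i(t),$$
as required. At time $1$, one more interval per receiver clears the backlog $\delta$. ∎

## V. The Optimal Trade-Off

Define $H(s)=0$ for $s<0$, and
$$H(s)=1+\int_{s-1}^sH(v)\,dv\qquad(s\ge0). \tag{7}$$
This is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $s$. We have $H(s)=e^s$ on $[0,1]$, $H(2)=e^2-e$, and $H(s)=2s+2/3+o(1)$ as $s\to\infty$.

For $s>0$, $s\neq1$, differentiation gives $H'(s)=H(s)-H(s-1)$. This is the expected number of partial sums in $(s-1,s]$, counting the empty sum, so it is at least $1$. Hence
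$$1\le H'\le H,\qquad H(s)\ge1+s. \tag{8}$$

For a finite set $C\subset[0,1)$ of *cuts* and $t\in(0,1]$, let $\ell_C(t)$ be the largest element of $C\cup\{0\}$ that is less than $t$. If a receiver's service is batched at the cuts, then $t-\ell_C(t)$ measures how far behind it is at time $t$. The next lemma finds the smallest lag that $m$ cuts on average can guarantee.

For $m=1$, this is the minimax-regret pricing game of [13], with value $1/e$. The staggered cuts in part (i) follow the pattern of replacement selection, whose successive runs on random input have asymptotic lengths $H(r)-H(r-1)$ times the memory size [14].

**Lemma 5.** *Let $m\ge0$ be real and $\delta=1/H(m)$.*

*(i) There is a random set $C$ with $\mathbb E|C|=m$ and $|C|\le\lceil m\rceil$ such that $\mathbb E[t-\ell_C(t)]\le\delta$ for every $t\in(0,1]$.*

*(ii) There are a random point $Z\in(0,1]$ and a number $\lambda\ge0$ such that every finite $C$ satisfies*
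$$\mathbb E[Z-\ell_C(Z)]\ge\delta+\lambda(m-|C|).$$

*Proof.* (i) Take $\sigma$ uniform on $[0,1)$ and
$$C=\{\delta H(s):s\in\sigma+\mathbb Z,\ 0\le s<m\}.$$
The claims about $|C|$ are immediate, as is the lag bound for $t\le\delta$. Otherwise write $t=\delta H(b)$ with $0<b\le m$. The unique $s\in\sigma+\mathbb Z$ in $[b-1,b)$ is uniform there, and $\ell_C(t)=\delta H(s)$, also when $s<0$. By (7), $\mathbb E\,\ell_C(t)=t-\delta$.

(ii) For $m=0$, take $Z=1$ and $\lambda=1$. For $m>0$, put $V(s)=H(m-s)$. This function is non-increasing and vanishes for $s>m$. Define $Z\in(\delta,1]$ by
$$\Pr\big(Z>\delta H(s)\big)=\delta V(s),\qquad0\le s<m,$$
with the remaining mass at $1$. Let $dH$ be the Stieltjes measure of $H$, including its unit atom at $0$. Then
$$\mathbb EZ=\delta^2\int_{[0,m]}V\,dH. \tag{9}$$

For $b\in[0,m]$, let
$$K(b)=\int_{(b-1,b]}\big(V(b)-V(v+1)\big)\,dH(v).$$
We claim that $K$ is constant. It is continuous, since the atom leaves the domain at $b=1$, where its integrand is zero. Except at finitely many points,
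$$K'(b)=V'(b)\big(H(b)-H(b-1)\big)+\big(V(b)-V(b+1)\big)H'(b).$$
This is zero, because $H'(b)=H(b)-H(b-1)$ and $V'(b)=V(b+1)-V(b)$. Thus $K\equiv\Lambda$, where $\Lambda=K(0)=H(m)-H(m-1)>0$.

The integrand in $K(b)$ is non-negative for $v\ge b-1$ and non-positive for $v\le b-1$. Consequently, for every $a<b$,
$$\big(H(b)-H(a)\big)V(b)\le\Lambda+\int_{(a,b]}V(v+1)\,dH(v). \tag{10}$$

Raising the cuts below $\delta$ to $\delta$ does not decrease $\ell_C(Z)$ or increase $|C|$. So we may assume that the cuts are $\delta H(s_l)$ with $0\le s_1<\dots<s_q<m$. Put $s_0=-1$. Summing (10) gives
$$\begin{aligned}\mathbb E\,\ell_C(Z)&=\delta^2\sum_{l=1}^q\big(H(s_l)-H(s_{l-1})\big)V(s_l)\\&\le\delta^2\Big(q\Lambda+\int_{[0,m]}V(v+1)\,dH(v)\Big).\end{aligned} \tag{11}$$

Finally, integrate $K(b)=\Lambda$ over $[0,m]$ and exchange the integrals. For fixed $v$, the variable $b$ may range over all of $[v,v+1)$, since the integrand vanishes there when $b>m$. By (7), $\int_v^{v+1}V=V(v)-1$. Hence
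$$m\Lambda=\int_{[0,m]}\big(V(v)-V(v+1)\big)\,dH(v)-H(m). \tag{12}$$
Subtracting (11) from (9) and using (12) yields
$$\mathbb E[Z-\ell_C(Z)]\ge\delta+\delta^2\Lambda(m-q).\qquad∎$$

**Theorem 3.** *For all integers $W\ge n\ge1$, every $\epsilon>0$ and every common rate function $g$, there is an instance with*
$$T^{\rm tot}_W\ge\left(1+\frac1{H(W/n-1)}-\frac1n-\epsilon\right)T^* .$$

*Proof.* The transmitter harvests $p_0>0$ at time $0$ and nothing afterwards. Each receiver needs $g(p_0)/n$ bits. It harvests *on* time $1/(nL)$ at each of the times $1/L,2/L,\dots,1$, where $L$ is a large integer. Round robin at power $p_0$ shows that $T^*\le1+1/L$.

In any feasible policy, receiver $i$ has air time $d_i\le1/n$. By Jensen's inequality, the energy $u_i$ spent on it satisfies $d_ig(u_i/d_i)\ge g(p_0)/n$. Since $g(p)/p$ is strictly decreasing, $u_i\ge p_0/n$, with equality only if $d_i=1/n$. The total energy is $p_0$, so $d_i=1/n$ for all $i$. No receiver is therefore on while unserved, and all the *on* intervals are disjoint.

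Suppose the policy has at most $W$ wake-ups and finishes at time $T$. Mark each *on* interval of receiver $i$ with the value of $nO_i$ at its end. The last mark is $1$. Let $C_i$ contain the other marks, so that $\sum_i|C_i|\le W-n$.

Since $\Gamma_i(t)\le t/n$, an interval with mark $v$ ends no earlier than $v$. It starts no earlier than $v-1/n$. For $t\in(0,1]$, the intervals of receiver $i$ with mark at least $t$ have total length $(1-\ell_{C_i}(t))/n$. Hence
$$T\ge t-\frac1n+\frac1n\sum_i\big(1-\ell_{C_i}(t)\big)=1-\frac1n+\frac1n\sum_i\big(t-\ell_{C_i}(t)\big).$$
Average over $t=Z$ from Lemma 5(ii) with $m=W/n-1$. This gives $T\ge1-1/n+1/H(m)$. Taking $L$ large completes the proof. ∎

Taking $W=2n$ shows that the constant $1+1/e$ in Theorem 2 is optimal. For $n\le W\le2n$, Theorems 2(a) and 3 determine the worst-case ratio to within $1/n$. For larger $W$ we use the following batching rule, with $x_i$ normalized as in (4).

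**Lemma 6.** *Given sets of cuts $C_1,\dots,C_n$, put*
$$Q(t)=\sum_i\big[x_i(t)-x_i(\ell_{C_i}(t))\big].$$
*There is an assignment with at most $|C_i|+1$ intervals for receiver $i$ and delay at most $\sup_{0<t\le1}Q(t)$.*

*Proof.* Make a batch of the air time of receiver $i$ between each two consecutive points of $C_i\cup\{0,1\}$, and release it at the later point. Serve the batches in order of release, each as early as possible. Then $y_i\le x_i$.

Suppose the last busy period starts at time $r$. It serves exactly the batches released at or after $r$. So it ends at
$$r+1-\sum_ix_i(\ell_{C_i}(r))=1+Q(r).\qquad∎$$

**Theorem 4.** *(a) For every instance and every $W\ge n$,*
$$T^{\rm tot}_W\le\left(1+\frac1{H(W/n-1)}+\frac3{\sqrt n}\right)T^* .$$

*(b) Suppose that in some optimal policy no receiver has more than a fraction $\theta$ of the total air time. Then, for every integer $k\ge1$,*
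$$T^{\rm each}_k\le\left(1+\frac1{H(k-1)}+2\sqrt\theta\right)T^* .$$

*Proof.* Fix $m\ge0$ and an integer $M\ge1$, and let $\delta=1/H(m)$. Give every receiver the random set $C$ of Lemma 5(i). By (4),
$$\mathbb E\,Q(t)=\mathbb E[t-\ell_C(t)]\le\delta .$$
We round this random choice by the Shapley–Folkman argument [15].

For receiver $i$ and a set $C$, form a vector in $\mathbb R^M$. Its first $M-1$ coordinates are the receiver's contributions to $Q$ at the grid points $1/M,\dots,(M-1)/M$. Its last coordinate is $|C|$. The mean of this bounded random vector is a convex combination of finitely many of its values.

Require the weights of each receiver to be non-negative and sum to one, and the weighted sum over all receivers to equal the sum of the means. This is a feasible system with $n+M$ linear equations. A basic solution has at most $n+M$ positive weights.

For any fixed cuts, (4) gives $Q(t)\le Q(t')+t-t'$ whenever $t'\le t$, with $Q(0)=0$. A bound on $Q$ at the grid points therefore extends to $(0,1]$ with an error of at most $1/M$.

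(a) Let $C_i$ be the union of the sets that have positive weight for receiver $i$. Adding cuts cannot increase $Q$, so $Q\le\delta$ on the grid. The smallest such sets, one per receiver, have at most $mn$ cuts in total. There are at most $M$ further sets, each with at most $\lceil m\rceil$ cuts. Lemma 6 gives delay at most $\delta+1/M$, and the number of wake-ups is at most
$$n+mn+M\lceil m\rceil\le(m+1)(n+M).$$

Choose $M=\lceil\sqrt n\rceil$ and $m=\max\{W/(n+M)-1,0\}$. There are at most $W$ wake-ups, since for $m=0$ there are only $n$. By (8), $|(1/H)'(s)|\le1/(1+s)$. Hence
$$\frac1{H(m)}-\frac1{H(W/n-1)}\le\ln\frac{W/n}{m+1}\le\frac Mn .$$
The claim follows from $M/n+1/M\le3/\sqrt n$.

(b) Take $m=k-1$. Every set now has $k-1$ cuts, so we drop the last coordinate. At most $M-1$ receivers then have more than one positive weight. Choose any one set of positive weight for each receiver.

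A receiver's contribution to $Q$ lies in $[0,\theta]$, so $Q\le\delta+(M-1)\theta$ on the grid. With $M=\lceil\theta^{-1/2}\rceil$, Lemma 6 gives delay at most $\delta+2\sqrt\theta$. ∎

The instances of Theorem 3 have $\theta=1/n$. Thus part (a) is tight as $n\to\infty$, and part (b) is tight as $\theta\to0$.

## VI. Online Algorithm

In this section, a central controller learns each arrival only when it occurs, as in [1]. At time $t$ it computes $A(t)$, the minimum of $\sum_id_i$ over $d_i,u_i\ge0$ subject to
$$d_i\le\Gamma_i(t),\qquad\sum_iu_i\le\mathcal E(t),\qquad d_i\,g_i(u_i/d_i)\ge B_i .$$
If there is no solution, $A(t)=\infty$. The function $A$ is a non-increasing, right-continuous step function.

*Online Algorithm:* Wait until the first time $T_{\rm start}$ at which $A(t)\le t$. Then serve the receivers one after another, receiver $i$ for time $d_i$ at power $u_i/d_i$. The waiting rule is the SMARTSTART idea from online dial-a-ride problems [16].

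**Theorem 5.** *The online algorithm wakes each receiver once and finishes by $2T^*$.*

*Proof.* All the energy it uses has arrived by $T_{\rm start}$, so it is feasible. By Jensen's inequality, the air times and energies of an optimal policy satisfy the constraints defining $A(T^*)$. Hence $A(T^*)\le T^*$ and $T_{\rm start}\le T^*$. The finish time is
$$T_{\rm start}+A(T_{\rm start})\le2T_{\rm start}\le2T^*.\qquad∎$$

*Discussion:* With one wake-up per receiver, knowledge of the future has no worst-case value for large $n$. Theorem 3 with $W=n$ shows that even an offline policy can lose a factor approaching $2$. A second wake-up lowers the offline factor to $1+1/e$, whereas the online ratio cannot fall below $2$ even for one receiver [2].

The bounds on the supremum of $T_k^{\rm each}/T^*$ over all instances are, to three decimals:

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
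| Lower bound (Theorem 3) | 2 | 1.368 | 1.214 | 1.150 | 1.115 |
| Upper bound (Theorem 2) | 2 | 1.368 | 1.225 | 1.162 | 1.127 |

For $k\ge3$, we have matched the lower bound only in the limit of small air-time shares, or of many receivers with the cap imposed on average. Whether $1+1/H(k-1)$ is an upper bound for every instance remains open.
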